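# Instance-Optimal Kronecker Compressive Sensing of Approximately Block-Sparse Tensors at an Additive Cost in the Order

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study the reconstruction of an arbitrary tensor of order $d$ and side $n$ from its exact measurements under $d$ independent Gaussian $m\times n$ matrices, one per dimension. The benchmark is the best approximation supported on a block of side $k$. Guarantees based on restricted isometry of the Kronecker product need $m$ of order $d^2k\log(n/k)$. We prove that
$$m\ge C\varepsilon^{-2}\big(k\log(en/k)+d\log(dk/p)\big)$$
suffices. For each fixed tensor, with probability $1-p$, a polynomial-time greedy decoder comes within a factor $1+\varepsilon$ of the benchmark, up to a prescribed numerical tolerance. It also estimates its own error within a factor $1\pm\varepsilon$. For fixed $\varepsilon$, small $p\le 1/(dk)$ and small ratios $k/n$ and $m/n$, the bound is optimal up to a constant among all Kronecker schemes: reconstruction requires the first term, and reconstruction with an error estimate requires the second. The decoder rests on a deterministic result. In Kronecker dictionaries whose factors have bounded restricted condition numbers, a new multiway pursuit approaches the best block-sparse residual, with a support enlargement and an approximation factor independent of $d$.

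**INDEX TERMS** Compressive sensing, multi-dimensional block-sparsity, instance optimality, greedy algorithm, Kronecker product.

## I. INTRODUCTION

Signals met in compressive sensing (CS) are seldom exactly sparse. A decoder is therefore judged by comparing its error with that of the best $k$-term approximation. For a fixed vector in $\mathbb R^n$, on the order of $k\log(n/k)$ random measurements are necessary and sufficient to make the two errors comparable [1], [2]. This property is called instance optimality in probability.

Tensor-based compressive sensing (TCS) samples each dimension with its own matrix [3]:
$$Y=X\times_1\Phi_1\times_2\cdots\times_d\Phi_d,\qquad \Phi_j\in\mathbb R^{m_j\times n_j}.\tag{1}$$
Caiafa and Cichocki [4] gave a multiway greedy algorithm for tensors supported on a Cartesian product of small sets. Zhao, Fu, Ren and Wang [5] developed ArMOMP, which ranks atoms by the Frobenius norms of tensor bands (slices) and alternately enlarges and prunes the supports. They regard approximately block-sparse tensors as the realistic case. For that case, their error bound carries the factor $\prod_j\|\Phi_j\|_{\rm op}$, and their restricted isometry property (RIP) condition tightens as $d$ grows.

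To our knowledge, the strongest earlier guarantees come from the hierarchical RIP [6], [7]; see [8] for related bounds. The isometry constant of the product is at most $\prod_j(1+\delta_j)-1$, where $\delta_j$ is that of $\Phi_j$. One therefore takes $\delta_j=O(1/d)$, which calls for about $d^2k\log(n/k)$ Gaussian rows in *each* dimension. The total number of measurements then carries a factor $d^{2d}$.

A better isometry estimate cannot remove this multiplicative dependence on $d$. The extreme singular values of a large normalized Gaussian $m\times k$ matrix are near $1\pm\sqrt{k/m}$. Even on one fixed block, the operator (1) thus has condition number about $\exp(2d\sqrt{k/m})$.

We show that this ill-conditioning does not prevent instance-optimal reconstruction. The contributions are the following.

- **Reconstruction (Theorem 3).** For Gaussian matrices, exact measurements and each fixed tensor, we obtain a $(1+\varepsilon)$-optimal reconstruction, up to a numerical tolerance, together with an estimate of its error. For fixed $\varepsilon$, the requirements are $m_j\gtrsim k_j\log(en_j/k_j)$ and one condition on $\sum_j1/m_j$.
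- **Necessity (Theorem 4).** For fixed accuracy, small failure probability and small ratios $k_j/n_j$ and $m_j/n_j$, both conditions are necessary for this task up to constants. This holds for every distribution of Kronecker measurements and every decoder.
- **A pursuit with order-independent guarantees (Theorems 1 and 2).** For arbitrary data and factors with restricted condition numbers $\kappa_j$, it reaches $1+\varepsilon$ times the best block-sparse residual, up to a tolerance, with $O(\kappa_jk_j/\varepsilon)$ atoms in dimension $j$. ArMOMP has no such guarantee, even for identity matrices (Proposition 1).

Several ideas come from earlier work. The weight update uses the counter rule of Misra and Gries [9], whose matrix analogue is Frequent Directions [10]. Shrinking instead of truncating, so that losses telescope, was used by Cedillo Vayson de Pradenne and Cotler [11] to obtain length-independent rank bounds for matrix product states. Their theorem is the closest precedent for Theorem 1. It concerns a known tensor and allows arbitrary singular subspaces, whereas we must choose atoms from overcomplete dictionaries and see only compressed data. Our weight matrices have the form used in sparse Bayesian learning [12]. For vectors, Axiotis and Sviridenko [13] obtained sparsity $O(\kappa k)$ by adaptive regularization.

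Section II states the problem. Section III presents the pursuit and its deterministic analysis. Section IV proves the reconstruction theorem and states its converse. Section V concludes, and the Appendix contains the remaining proofs.

## II. PRELIMINARIES

### A. NOTATION AND DEFINITIONS

We write $\|\cdot\|$ for the Frobenius norm, $M^*$ for the transpose, $M^\dagger$ for the pseudoinverse and $\preceq$ for the semidefinite order. The symbols $c,C$ denote positive absolute constants that may change between occurrences.

The operator $M_1\otimes\cdots\otimes M_d$ maps $X$ to $X\times_1M_1\cdots\times_dM_d$. We denote it by the bold letter $\mathbf M$, so that (1) reads $Y=\boldsymbol\Phi X$. The mode-$j$ unfolding of $X$ is $X_{(j)}$.

*Definition 1:* A block is a set $T=T_1\times\cdots\times T_d$. The tensor $X_T$ agrees with $X$ on $T$ and vanishes elsewhere. Given $1\le k_j\le n_j$, a $k$-block is a block with $|T_j|\le k_j$ for all $j$, and
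$$\sigma_k(X)=\min\{\|X-X_T\|:\ T\text{ is a }k\text{-block}\}.$$

*Definition 2:* The matrix $\Phi_{j,T}$ consists of the columns of $\Phi_j$ indexed by $T_j$. The orthogonal projector onto its range is $P_{j,T}$, and $\mathbf P_T=\bigotimes_jP_{j,T}$.

*Definition 3:* The RIP constant $\delta_r(\Phi)$ is the least $\delta$ such that $(1-\delta)\|x\|^2\le\|\Phi x\|^2\le(1+\delta)\|x\|^2$ for every $x$ with at most $r$ nonzero entries.

An $m\times n$ matrix is called Gaussian if its entries are independent $N(0,1/m)$ variables. We use two standard facts.

- **(F1)** If $0<\delta<1$, $r\le n$ and $m\ge C\delta^{-2}r\log(en/r)$, a Gaussian matrix has $\delta_r\le\delta$ with probability at least $1-2e^{-c\delta^2m}$ [14, Thm. 9.2].
- **(F2)** If $f$ is an $\ell$-Lipschitz function of a standard normal vector, then $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2\ell^2/2}$ [15, Thm. 5.5].

### B. PROBLEM STATEMENT

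A *scheme* consists of random matrices $\Phi_1,\dots,\Phi_d$, drawn without knowledge of $X$, and a decoder. The decoder receives the matrices and $Y=\boldsymbol\Phi X$. It returns a tensor $\hat X$ and a number $\hat E$. Given an accuracy $\varepsilon$ and a numerical tolerance $\zeta$, we ask that for every fixed $X$, with probability at least $1-p$,
$$\|X-\hat X\|\le(1+\varepsilon)\big(\sigma_k(X)+\zeta\|X\|\big),\tag{2}$$
$$(1-\varepsilon)\|X-\hat X\|\le\hat E\le(1+\varepsilon)\|X-\hat X\|.\tag{3}$$
Requirement (3) matters because $\sigma_k(X)$ is unknown in practice, a difficulty noted in [5]. Throughout,
$$h=\sum_{j=1}^d\frac1{m_j},\qquad s=\sum_{j=1}^dk_j .$$

The next lemma is proved in Appendix A. Bounds of the type in part (a) are known; see, for example, [16].

*Lemma 1:* Let $\Phi_1,\dots,\Phi_d$ be independent Gaussian matrices with $m_1,\dots,m_d$ rows, and let $X$ be fixed with $\|X\|=1$.

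(a) For $0<u\le1$, $\ \Pr\{|\log\|\boldsymbol\Phi X\|^2|>u\}\le2e^{-cu^2/h}$.

(b) Put $H_j=2\Phi_j^*\Phi_j-I$. The probability that $\Phi_j^*\Phi_j\succeq\frac34I$ for all $j$ and yet $\langle X,\mathbf HX\rangle<\frac12$ is at most $2e^{-c/h}$.

## III. PROPOSED ALGORITHM

### A. REWEIGHTED MULTIWAY PURSUIT

#### 1) Mixture and refinement in one dimension

Each atom $\phi_i$ carries a weight $\gamma_i\ge0$ that controls how much of its contribution is removed from the residual. Atoms are ranked by band norms, as in [5], but the norms are now weighted.

> **Algorithm 1**
>
> **Require:** Dictionary $\Phi=[\phi_1,\dots,\phi_n]$, data matrix $F$, budget $K$, step $\tau\in(0,1]$, tolerance $\omega>0$.
>
> 1. Set $\gamma=0$.
> 2. Compute $W=(I+\Phi\,{\rm diag}(\gamma)\Phi^*)^{-1}$, $\ L=\langle F,WF\rangle$, and $\psi_i=(1+\gamma_i)\|\phi_i^*WF\|^2$ for all $i$.
> 3. If $\max_i\psi_i\le(1+\tau)^2(L+\omega)/(K+1)$, return $W$ and $S={\rm supp}\,\gamma$.
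> 4. *Mixture.* For one $i$ maximizing $\psi_i$, multiply $1+\gamma_i$ by $1+\tau$.
> 5. *Refinement.* If $|{\rm supp}\,\gamma|=K+1$, divide $1+\gamma_i$ by $1+\tau$ for every $i\in{\rm supp}\,\gamma$.
> 6. Go to step 2.

At all times $1+\gamma_i=(1+\tau)^{N_i}$ for integer counters $N_i\ge0$. A refinement removes the atom that has just entered, so $|S|\le K$ on return.

#### 2) The sweep over dimensions

> **Algorithm 2**
>
> **Require:** Matrices $\Phi_j$, scales $\beta_j$, budgets $K_j$, a tensor $Y$, and $\tau,\omega$.
>
> 1. Set $Y^0=Y$.
> 2. For $j=1,\dots,d$: run Algorithm 1 on $\Phi_j/\sqrt{\beta_j}$ and $Y^{j-1}_{(j)}$ with budget $K_j$, obtaining $W_j$ and $S_j$. Set $Q_j=I-W_j$ and $Y^j=Y^{j-1}\times_jQ_j^{1/2}$.
> 3. Return the block $S=S_1\times\cdots\times S_d$ and $\hat Y=\mathbf QY$.

In Algorithm 1, $I-W=\Phi\,{\rm diag}(\gamma)\Phi^*W$. Hence $0\preceq Q_j\preceq I$, and the range of $Q_j$ lies in that of $\Phi_{j,S}$. In particular, $\hat Y=\mathbf P_S\hat Y$.

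### B. CONVERGENCE

*Theorem 1:* Suppose that $\alpha_j\|x\|^2\le\|\Phi_jx\|^2\le\beta_j\|x\|^2$ for all $(K_j+k_j)$-sparse $x$, with $\alpha_j>0$. Put $\kappa_j=\beta_j/\alpha_j$, and suppose that
$$\theta:=(1+\tau)^2\max_j\frac{\kappa_jk_j}{K_j+1}<1.$$
For every tensor $Y$, Algorithm 2 terminates. For every $k$-block $T$, its output satisfies
$$\|Y-\hat Y\|^2\le\Lambda_T:=\frac{\|Y-\mathbf P_TY\|^2+d\omega}{1-\theta},\qquad\|\mathbf P_T(Y-\hat Y)\|^2\le\theta\Lambda_T.\tag{4}$$

The theorem follows from a statement about one dimension, proved in Appendix B.

*Lemma 2:* Suppose that $\kappa^{-1}\|x\|^2\le\|\Phi x\|^2\le\|x\|^2$ for all $(K+k)$-sparse $x$. Algorithm 1 stops after at most $(K+1)\tau^{-2}\log(1+\|F\|^2/\omega)$ mixture steps. On return, every matrix $V=\Phi U$, where $U$ has at most $k$ nonzero rows, satisfies
$$\langle V,WF\rangle^2\le\frac{(1+\tau)^2\kappa k}{K+1}\,(L+\omega)\,\langle V,WV\rangle.\tag{5}$$

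*Proof of Theorem 1:* Put $D=I-\mathbf Q$. Then $0\preceq D\preceq I$, and
$$D=\sum_{j=1}^dD_j,\qquad D_j=Q_1\otimes\cdots\otimes Q_{j-1}\otimes W_j\otimes I\otimes\cdots\otimes I\succeq0.$$
The final value of $L$ in dimension $j$ is $L_j=\langle Y,D_jY\rangle$. Set
$$\Lambda=\sum_j(L_j+\omega)=\langle Y,DY\rangle+d\omega.$$

Let $V$ lie in the range of $\mathbf P_T$. After $Q_1^{1/2},\dots,Q_{j-1}^{1/2}$ are applied to $V$, the columns of its mode-$j$ unfolding still lie in the range of $\Phi_{j,T}$. Lemma 2 therefore gives
$$\langle V,D_jY\rangle^2\le\theta(L_j+\omega)\langle V,D_jV\rangle.$$
Taking square roots and summing with the Cauchy–Schwarz inequality,
$$\langle V,DY\rangle^2\le\theta\Lambda\,\langle V,DV\rangle.\tag{6}$$
With $v=\langle V,DV\rangle^{1/2}$, it follows that
$$\|Y-V\|^2\ge\langle Y-V,D(Y-V)\rangle\ge\Lambda-d\omega-2v\sqrt{\theta\Lambda}+v^2\ge(1-\theta)\Lambda-d\omega.$$
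The choice $V=\mathbf P_TY$ yields $\Lambda\le\Lambda_T$. Since $Y-\hat Y=DY$ and $D^2\preceq D$, the first bound in (4) follows. The second follows by maximizing (6) over unit tensors $V$ in the range of $\mathbf P_T$. $\square$

*Remark:* If $\max_j\delta_{3k_j}(\Phi_j)\le\delta<1/3$, Theorem 1 applies with $K_j=2k_j$ and a step $\tau$ depending only on $\delta$. Neither this condition nor the resulting approximation factor involves $d$.

A small residual does not by itself show that the selected atoms are the right ones. The next theorem shows that the part of $Y$ explained by any $k$-block $T$ is almost entirely explained by $T\cap S$.

*Theorem 2:* In the setting of Theorem 1, suppose also that $\delta_{K_j+k_j}(\Phi_j)\le\delta\le1/4$ for all $j$. Then every $k$-block $T$ satisfies
$$\|(\mathbf P_T-\mathbf P_{T\cap S})Y\|\le(\sqrt\theta+4\delta)\sqrt{\Lambda_T}.\tag{7}$$

We need the following lemma, proved in Appendix C. Its mechanism is the one behind the tensorization of maximal correlation [17].

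*Lemma 3:* Under the hypotheses of Theorem 2, $\|\mathbf P_T\mathbf P_S-\mathbf P_{T\cap S}\|_{\rm op}\le\delta/(1-\delta)$.

*Proof of Theorem 2:* Put $a=\|(\mathbf P_T-\mathbf P_{T\cap S})\hat Y\|$ and $b=\|(I-\mathbf P_T)\hat Y\|$. Since $\hat Y=\mathbf P_S\hat Y$,
$$(\mathbf P_T-\mathbf P_{T\cap S})\hat Y=(\mathbf P_T\mathbf P_S-\mathbf P_{T\cap S})(I-\mathbf P_{T\cap S})\hat Y.$$
Lemma 3 gives $a\le\frac\delta{1-\delta}(a+b)$, and hence $a\le2\delta b$. By (4),
$$b\le\|Y-\mathbf P_TY\|+\|Y-\hat Y\|\le2\sqrt{\Lambda_T}.$$
The left side of (7) is at most $a+\|\mathbf P_T(Y-\hat Y)\|$, so (4) completes the proof. $\square$

### C. COMPLEXITY

Algorithm 1 uses $F$ only through $FF^*$. In dimension $j$ this matrix equals $(Y\times_1Q_1\cdots\times_{j-1}Q_{j-1})_{(j)}Y_{(j)}^*$, so no matrix square root is needed. With $M=\prod_jm_j$, Lemma 2 bounds the number of arithmetic operations of Algorithm 2 by
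$$O\Big(M\sum_jm_j+\tau^{-2}\log\big(2+\|Y\|^2/\omega\big)\sum_jK_jm_j^2(m_j+n_j)\Big).\tag{8}$$
No array of size $\prod_jn_j$ is formed.

### D. COMPARISON WITH UNWEIGHTED BAND SELECTION

*Proposition 1:* Let $d\ge2$ and $K\ge k\ge2$, and let every $\Phi_j$ be the identity of size $2K$. There is a tensor $X$ with $\sigma_k(X)>0$ on which ArMOMP, run with sparsity level $K$ in every dimension, has squared error at least $\frac{d(k-1)}{2(K-1)}\sigma_k(X)^2$.

*Proof:* Number the indices from $0$. The nonzero entries of $X$ are:

- $X(0,\dots,0)=2$;
- $X(a,\dots,a)=\sqrt2$ for $1\le a<K$;
- the value $1$ wherever one coordinate lies in $\{K,\dots,K+k-2\}$ and all others are $0$.

The block $\{0,K,\dots,K+k-2\}^d$ shows that $\sigma_k(X)^2\le2(K-1)$. Each dimension has more than $k$ nonzero bands, so $\sigma_k(X)>0$.

The $K$ heaviest bands in each dimension are $0,\dots,K-1$, and ArMOMP starts with these. Its mixture step adds all other indices, its least-squares step returns $X$, and its refinement restores the initial supports. All $d(k-1)$ unit entries are lost. $\square$

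## IV. ROBUSTNESS AND NUMBER OF MEASUREMENTS

### A. THE DECODER

Let the $\Phi_j$ be independent Gaussian matrices. Take three disjoint groups of $\lfloor m_j/3\rfloor$ rows from $\Phi_j$, and rescale them to obtain independent Gaussian matrices $A_j,B_j,C_j$. Up to known scalars, $\mathbf AX$, $\mathbf BX$ and $\mathbf CX$ are subtensors of $Y$. The decoder thus needs only the single measurement (1).

Put $\lambda=c_1\varepsilon$, where $c_1\le1/16$ is a sufficiently small absolute constant.

> **Algorithm 3**
>
> 1. Run Algorithm 2 on the matrices $A_j$ and the data $\mathbf AX$, with $K_j=\lceil k_j/\lambda\rceil$, $\beta_j=1+\sqrt\lambda$, $\tau=1$ and $\omega=\zeta^2\|\mathbf AX\|^2/(4d)$. Keep the block $S$.
> 2. Let $\hat X$ vanish outside $S$ and equal $(\bigotimes_jB_{j,S}^\dagger)\mathbf BX$ on $S$.
> 3. Return $\hat X$ and $\hat E=\|\mathbf CX-\mathbf C\hat X\|$.

If $\mathbf AX=0$, or if a call to Algorithm 1 exceeds the step bound of Lemma 2, the decoder returns zeros. The tensor $\hat X$ is stored through its supports and core. The total cost is (8) with $\tau=1$ and logarithmic factor $O(\log(2d/\zeta))$.

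### B. SUFFICIENT CONDITIONS

*Theorem 3:* There are absolute constants $c,C>0$ with the following property. Let $\varepsilon,p\in(0,1/2]$ and $\zeta\in(0,1)$. Let the $\Phi_j$ be independent Gaussian matrices with
$$m_j\ge C\varepsilon^{-2}k_j\log\frac{en_j}{k_j}\quad\text{for all }j,\tag{9}$$
$$\sum_{j=1}^d\frac1{m_j}\le\frac{c\,\varepsilon^2}{\log(s/p)}.\tag{10}$$
Then, for each fixed tensor $X$, Algorithm 3 satisfies (2) and (3) with probability at least $1-p$.

Theorem 2 measures errors in the measurement domain, and no isometry is available to transfer them to the signal. Two lemmas replace it. The first says that little energy leaks into a fixed block from outside, although the block may be very badly conditioned.

*Lemma 4:* Let the $\Phi_j$ be independent Gaussian matrices, and let $0<\lambda\le1$. Fix a block $S$ with $|S_j|\le\lambda m_j/2$ and a tensor $Z$ with $Z_S=0$. Each of the following events has probability at most $e^{-\lambda/(4h)}$:

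(a) $\|\mathbf P_S\boldsymbol\Phi Z\|^2>e^2\lambda\|Z\|^2$;

(b) $\|\Phi_{j,S}^\dagger\|_{\rm op}^2\le2$ for all $j$, and $\|(\bigotimes_j\Phi_{j,S}^\dagger)\boldsymbol\Phi Z\|^2>e^2\lambda\|Z\|^2$.

The second says that omitting part of a fixed block-sparse signal is always visible in the measurements. It holds for all omissions at once, so it applies to supports chosen from the data.

*Lemma 5:* Let the $\Phi_j$ be independent Gaussian matrices, and fix $X$ supported on a $k$-block $T$. Let $\mathcal E$ be the event that $\Phi_{j,T}^*\Phi_{j,T}\succeq\frac34I$ for all $j$. With probability at least $\Pr(\mathcal E)-8s^2e^{-c/h}$,
$$\|X-X_J\|^2\le8\,\|(I-\mathbf P_J)\boldsymbol\Phi X\|^2\quad\text{for every block }J\subseteq T.\tag{11}$$

Lemmas 4 and 5 are proved in Appendices D and E.

*Proof of Theorem 3:* The case $X=0$ is trivial. Otherwise, fix an optimal $k$-block $T$ and put
$$Z=X-X_T,\qquad\sigma=\|Z\|,\qquad\bar\sigma=\sigma+\zeta\|X\|.$$
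Replacing $m_j$ by $\lfloor m_j/3\rfloor$ changes $h$ by at most a constant factor, which we absorb into $c$.

*Step 1: Good events.* By (9) and (F1), applied at order $\min(K_j+k_j,n_j)$, all $A_j$ and $B_j$ have $\delta_{K_j+k_j}\le\sqrt\lambda\le1/4$, except with probability $4\sum_je^{-c\lambda m_j}$. We have $m_j\ge1/h$, and (10) makes $xe^{-c\lambda x}$ decreasing for $x\ge1/h$. Therefore
$$\sum_je^{-c\lambda m_j}\le\sum_j\frac{e^{-c\lambda/h}}{hm_j}=e^{-c\lambda/h}.$$
Condition (9) also gives $K_j\le\lambda\lfloor m_j/3\rfloor/2$. By Lemmas 1(a), 4(a) and 5, outside a further event of probability $Cs^2e^{-c\lambda/h}$,
$$0<\|\mathbf AX\|\le2\|X\|,\qquad\|\mathbf AZ\|\le2\sigma,\qquad\|\mathbf P_T\mathbf AZ\|\le e\sqrt\lambda\,\sigma,$$
and (11) holds for $\mathbf A$ and $X_T$. Here and in Step 2, projectors are formed from the $A_j$.

*Step 2: The selected block.* On these events $\kappa_j\le5/3$, so $\theta\le7\lambda\le1/2$. Moreover, $\|(I-\mathbf P_T)\mathbf AX\|\le\|\mathbf AZ\|$ and $d\omega\le\zeta^2\|X\|^2$. Hence $\Lambda_T\le8\bar\sigma^2$.

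Put $J=T\cap S$. Since $\mathbf AX_T$ lies in the range of $\mathbf P_T$, Theorem 2 gives
$$\|(I-\mathbf P_J)\mathbf AX_T\|\le\|(\mathbf P_T-\mathbf P_J)\mathbf AX\|+\|\mathbf P_T\mathbf AZ\|\le C\sqrt\lambda\,\bar\sigma.$$
By (11), $\|X_T-X_J\|^2\le C\lambda\bar\sigma^2$. Every position outside $S$ lies outside $T$ or in $T\setminus J$. Thus $Z'=X-X_S$ satisfies
$$\|Z'\|^2\le\sigma^2+\|X_T-X_J\|^2\le(1+C\lambda)\bar\sigma^2.\tag{12}$$

*Step 3: The coefficients.* Condition on the $A_j$. Then $S$ and $Z'$ are fixed and independent of the $B_j$. The $B_{j,S}$ have full column rank, so $\hat X-X_S$ equals $(\bigotimes_jB_{j,S}^\dagger)\mathbf BZ'$ on $S$ and vanishes elsewhere. It is orthogonal to $Z'$. By Lemma 4(b) and (12), outside an event of probability $e^{-c\lambda/h}$,
$$\|X-\hat X\|^2\le(1+e^2\lambda)(1+C\lambda)\bar\sigma^2.$$
For small $c_1$, this gives (2).

*Step 4: The error estimate.* The tensor $X-\hat X$ is independent of the $C_j$. Lemma 1(a) with $u=\varepsilon$ gives (3), except with probability $2e^{-c\varepsilon^2/h}$.

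The total failure probability is at most $Cs^2e^{-c\varepsilon^2/h}$, which is at most $p$ by (10). $\square$

*Remark:* For equal dimensions, (9) and (10) reduce to the bound in the abstract. When $k\log(en/k)\ge d\log(dk/p)$ and $\varepsilon$ is fixed, each dimension needs only a constant times the number of rows needed for a single vector.

The theorem also covers the noised signals of [5]. If $X=X_0+X_N$, where $X_0$ is supported on a $k$-block and both terms are independent of the matrices, then
$$\|\hat X-X_0\|\le(2+\varepsilon)\|X_N\|+(1+\varepsilon)\zeta\|X\|.$$
For arbitrary noise added *after* sampling, we claim only the measurement-domain bounds of Section III. Such noise can align with the smallest singular direction of a block.

### C. NECESSARY CONDITIONS

*Theorem 4:* There are absolute constants $c,C,c_0,p_0>0$ such that the following holds for $\varepsilon\le1/2$ and $\zeta\le1/10$. The scheme may use any joint distribution of matrices and any decoder.

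(a) If (2) holds for every $X$ with probability at least $1/2$, then $m_j\ge c\,k_j\log(n_j/k_j)$ for every $j$ with $n_j\ge16k_j$.

(b) Suppose that $m_j\le c_0n_j$ for all $j$ and that $p\le p_0$. If (2) and (3) hold for every $X$ with probability at least $1-p$, then
$$\sum_{j=1}^d\frac1{m_j}\le\frac C{\log(1/p)}.$$

The proof is in Appendix F. Part (a) is the argument of Price and Woodruff [2], applied in one dimension.

*Remark:* If $p\le1/s$, then $\log(s/p)\le2\log(1/p)$. Consequently, for fixed $\varepsilon$, $p\le\min(p_0,1/s)$, $n_j\ge16k_j$ and $m_j\le c_0n_j$, conditions (9) and (10) describe all feasible vectors $(m_1,\dots,m_d)$ for the task (2)–(3), up to constant factors independent of $d$.

## V. CONCLUSION

Instance-optimal reconstruction of approximately block-sparse tensors does not require the Kronecker operator to be a restricted isometry. With Gaussian factors, the order enters the number of rows per dimension additively, and a greedy decoder attains this bound. For reconstruction with an error estimate, the bound is sharp in the range stated after Theorem 4.

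Two questions remain open. We have not determined the best dependence on $\varepsilon$. We also do not know how far (10) can be relaxed when no error estimate is required.

## APPENDIX

### A. PROOF OF LEMMA 1

Let $\rho_0=\chi_m^2/m$ and $\nu=m/2$. For $|a|,|b|\le\nu/2$, the gamma integral gives
$$\mathbb E\,\rho_0^ae^{b(\rho_0-1)}=\frac{\Gamma(\nu+a)}{\Gamma(\nu)\nu^a}\Big(1-\frac b\nu\Big)^{-\nu-a}e^{-b}\le\exp\frac{C(|a|+a^2+b^2)}m.\tag{13}$$
Here we used $|(\log\Gamma)'(x)-\log x|\le1/x$, and $|\log(1-x)+x|\le x^2$ for $|x|\le1/2$.

Let $\Sigma\succeq0$ have trace one, and let $\Phi$ be Gaussian. By rotation invariance, $\rho={\rm tr}(\Phi\Sigma\Phi^*)$ is a convex combination of copies of $\rho_0$. For $t\ge1$, the functions
$$\rho^t,\qquad\rho^{-t},\qquad\rho^{-6t}e^{4t(\rho-1)}\tag{14}$$
are convex on $(0,\infty)$. By Jensen's inequality and (13), each has expectation at most $e^{C_1t^2/m}$ when $1\le t\le m/24$. We may assume $C_1\ge12$.

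(a) Apply the $\Phi_j$ to $X$ one at a time. Given the earlier matrices, the $j$th multiplies the squared norm by a variable of the form $\rho$. Hence
$$\mathbb E\|\boldsymbol\Phi X\|^{\pm2t}\le e^{C_1t^2h}.$$
Take $t=u/(2C_1h)$, which is at most $\min_jm_j/24$. If $t\ge1$, Markov's inequality gives the bound $2e^{-u^2/(4C_1h)}$. If $t<1$, this bound exceeds one.

(b) For $\rho\ge3/4$,
$$2\rho-1\ge\rho^6e^{-4(\rho-1)}.\tag{15}$$
Indeed, the difference of the logarithms vanishes at $1$, and its derivative $(\rho-1)\big(\frac6\rho-\frac4{2\rho-1}\big)$ is nonpositive on $[3/4,1]$ and nonnegative afterwards.

Let $\mathcal E_j=\{\Phi_j^*\Phi_j\succeq\frac34I\}$. As long as these events hold, apply the matrices $H_j^{1/2}$ one at a time. The $j$th multiplies the squared norm by $2\rho-1$, with $\rho\ge3/4$. By (15) and the last function in (14),
$$\mathbb E\big[\langle X,\mathbf HX\rangle^{-t}\,;\ \mathcal E_1\cap\dots\cap\mathcal E_d\big]\le e^{C_1t^2h}.$$
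Conclude as in (a), with $u=\log2$. $\square$

### B. PROOF OF LEMMA 2

For $S={\rm supp}\,\gamma$, the ridge regression identity reads
$$v^*Wv=\min_{{\rm supp}\,z\subseteq S}\Big(\|v-\Phi z\|^2+\sum_{i\in S}\frac{z_i^2}{\gamma_i}\Big).$$
The scalar minimum of $(x-z)^2+z^2/\gamma$ is $x^2/(1+\gamma)$. Taking $z$ supported on $\{i\}$ gives the first inequality below. The restricted lower bound, with $|S|\le K$, gives the second for $k$-sparse $x$:
$$\phi_i^*W\phi_i\le\frac1{1+\gamma_i},\qquad(\Phi x)^*W\Phi x\ge\frac1\kappa\sum_i\frac{x_i^2}{1+\gamma_i}.\tag{16}$$

*The certificate.* Let $U_i$, $i\in T$, be the nonzero rows of $U$. By the Cauchy–Schwarz inequality and (16),
$$\langle V,WF\rangle^2=\Big(\sum_{i\in T}\langle U_i,\phi_i^*WF\rangle\Big)^2\le\sum_{i\in T}\frac{\|U_i\|^2}{1+\gamma_i}\sum_{i\in T}\psi_i\le\kappa\langle V,WV\rangle\,k\max_i\psi_i.$$
The stopping rule now gives (5).

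*Termination.* A mixture step increases $\gamma_i$ by $\tau(1+\gamma_i)$. By the Sherman–Morrison formula and (16), it decreases $L$ by
$$\frac{\tau\psi_i}{1+\tau(1+\gamma_i)\phi_i^*W\phi_i}\ge\frac{\tau\psi_i}{1+\tau}\ge\frac{\tau(1+\tau)}{K+1}(L+\omega).$$

Before a refinement, $|S|=K+1$ and
$$W^{-1}=(I-\Phi_S\Phi_S^*)+\sum_{i\in S}(1+\gamma_i)\phi_i\phi_i^*.$$
Both terms are positive semidefinite. The refinement leaves the first unchanged and divides the second by $1+\tau$. It therefore multiplies $L+\omega$ by at most $1+\tau$.

Each refinement lowers the sum of the counters by $K+1$, so $t$ mixture steps allow at most $t/(K+1)$ refinements. After these steps,
$$\omega\le L+\omega\le(\|F\|^2+\omega)\exp\Big(-\frac{t\tau(1+\tau)}{K+1}+\frac{t\tau}{K+1}\Big).$$
This is the stated bound on $t$. $\square$

### C. PROOF OF LEMMA 3

Fix $j$, and put $P=P_{j,T\cap S}$. For $x$ supported on the symmetric difference of $T_j$ and $S_j$, the RIP gives
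$$(1-\delta)\|x\|^2\le\|(I-P)\Phi_jx\|^2\le(1+\delta)\|x\|^2.$$
For the lower bound, write $(I-P)\Phi_jx=\Phi_j(x-z)$ with $z$ supported on $T_j\cap S_j$.

Let $x$ and $y$ be supported on $T_j\setminus S_j$ and $S_j\setminus T_j$, and put $u=(I-P)\Phi_jx$ and $v=(I-P)\Phi_jy$. By polarization,
$$|\langle u,v\rangle|\le\delta\|x\|\|y\|\le\frac\delta{1-\delta}\|u\|\|v\|.$$
Such vectors $u$ and $v$ fill the ranges of $P_{j,T}-P$ and $P_{j,S}-P$. Hence
$$P_{j,T}P_{j,S}=P+E_j,\qquad PE_j=E_jP=0,\qquad\|E_j\|_{\rm op}\le\frac\delta{1-\delta}\le1.$$

Split each $\mathbb R^{m_j}$ into the range and the kernel of $P_{j,T\cap S}$. The operator $\mathbf P_T\mathbf P_S$ preserves each of the resulting $2^d$ orthogonal summands. It is the identity on the range of $\mathbf P_{T\cap S}$. On every other summand it is a tensor product of contractions, at least one of which is some $E_j$. The norm of an orthogonal direct sum is the largest norm of its parts, which proves the lemma. $\square$

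### D. PROOF OF LEMMA 4

Let $M_j=P_{j,S}\Phi_j$ in case (a), and $M_j=\Phi_{j,S}^\dagger\Phi_j$ in case (b). Put $Z^j=Z\times_1M_1\cdots\times_jM_j$.

Let $\Psi_j$ be a weighted sum of the squared entries of $Z^j$. A position $i$ has weight $1$ if $i_l\in S_l$ for all $l>j$, and weight $\lambda$ otherwise. Then
$$\Psi_0=\lambda\|Z\|^2,\qquad\Psi_d=\|Z^d\|^2.$$

Condition on $\Phi_1,\dots,\Phi_{j-1}$. If $\Psi_{j-1}=0$, then $\Psi_j=0$; otherwise, scale so that $\Psi_{j-1}=1$. Multiply each column of $Z^{j-1}_{(j)}$ by the square root of its weight in $\Psi_j$. Let $u$ consist of the resulting rows indexed by $S_j$, and $w$ of the others.

The former rows have the same weights in $\Psi_{j-1}$ as in $\Psi_j$. The latter have weight $\lambda$ in $\Psi_{j-1}$ and weight at most $1$ in $\Psi_j$. Thus
$$\|u\|^2+\lambda\|w\|^2\le1.$$
Let $\Phi'$ consist of the columns of $\Phi_j$ outside $S_j$. It is independent of $\Phi_{j,S}$. Put $f=\sqrt{\Psi_j}$. Lipschitz constants below refer to the underlying standard normal entries.

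*Case (b).* Condition also on $\Phi_{j,S}$, with $\|\Phi_{j,S}^\dagger\|_{\rm op}^2\le2$. Then $f=\|u+\Phi_{j,S}^\dagger\Phi'w\|$ has squared Lipschitz constant at most $2/(\lambda m_j)$, and
$$\mathbb Ef^2\le\|u\|^2+\frac{2|S_j|}{m_j}\|w\|^2\le1.$$

*Case (a).* Here $f=\|\Phi_{j,S}u+P_{j,S}\Phi'w\|$. Given $\Phi_{j,S}$, its squared Lipschitz constant is at most $1/(\lambda m_j)$, and its mean is at most
$$f_0=(\|\Phi_{j,S}u\|^2+\lambda\|w\|^2)^{1/2}.$$
In turn, $\mathbb Ef_0\le1$, and $f_0$ has squared Lipschitz constant at most $1/m_j$.

Applying (F2) once in case (b) and twice in case (a), we obtain for $t>0$
$$\mathbb Ef^t\le\mathbb Ee^{t(f-1)}\le e^{t^2/(\lambda m_j)}.$$
Iterating over $j$ gives $\mathbb E\Psi_d^{t/2}\le\Psi_0^{t/2}e^{t^2h/\lambda}$. In case (b), this expectation is restricted to the event that all the pseudoinverse bounds hold. Markov's inequality with $t=\lambda/(2h)$ bounds the probability of $\Psi_d>e^2\Psi_0$ by $e^{-\lambda/(4h)}$. $\square$

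### E. PROOF OF LEMMA 5

Regard $X$ as a tensor indexed by $T$, and work on $\mathcal E$. Put
$$G_j=\Phi_{j,T}^*\Phi_{j,T},\qquad H_j=2G_j-I\succeq0.$$

*Step 1: An expansion with nonnegative terms.* Fix a block $J\subseteq T$, and let $\Pi_j$ be the coordinate projector onto $J_j$. Put $G_j'=\Phi_{j,T}^*P_{j,J}\Phi_{j,T}$. Then
$$x^*(G_j-G_j')x=\min_{{\rm supp}\,z\subseteq J_j}\|\Phi_{j,T}(x-z)\|^2\ge\tfrac12\|(I-\Pi_j)x\|^2.$$
Consequently,
$$0\preceq G_j'\preceq\tfrac12(H_j+\Pi_j),\qquad G_j=\tfrac12(H_j+I).$$
Tensor products preserve the order of positive semidefinite matrices. Expanding both products over subsets $R\subseteq\{1,\dots,d\}$ gives
$$\begin{aligned}\|(I-\mathbf P_J)\boldsymbol\Phi X\|^2&=\Big\langle X,\Big(\bigotimes_jG_j-\bigotimes_jG_j'\Big)X\Big\rangle\\&\ge2^{-d}\sum_R\Big\langle X,\Big[\bigotimes_{j\notin R}H_j\otimes\Big(I-\bigotimes_{j\in R}\Pi_j\Big)\Big]X\Big\rangle.\end{aligned}\tag{17}$$

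For $i\in T$, let $X[i_R]$ be the subtensor obtained by fixing the coordinates in $R$ at their values in $i$. Define
$$g_R(i)=\frac{\langle X[i_R],(\bigotimes_{j\notin R}H_j)X[i_R]\rangle}{\|X[i_R]\|^2}\ge0,$$
with $g_R(i)=1$ if the subtensor is zero or $R=\{1,\dots,d\}$. These numbers do not depend on $J$. The right side of (17) equals
$$\sum_{i\in T}X(i)^2\;2^{-d}\sum_Rg_R(i)\,\mathbf 1\{i_j\notin J_j\text{ for some }j\in R\}.$$
If $i\notin J$, the indicator equals one for at least half of the sets $R$. Let $q(i)$ be the fraction of sets $R$ with $g_R(i)<1/2$. Then
$$\|(I-\mathbf P_J)\boldsymbol\Phi X\|^2\ge\frac12\sum_{i\in T\setminus J}X(i)^2\Big(\frac12-q(i)\Big).\tag{18}$$

*Step 2: A union bound over bands only.* Apply Lemma 1(b) to each nonzero subtensor and the matrices $\Phi_{j,T}$, $j\notin R$. This gives $\mathbb E[q(i);\mathcal E]\le2e^{-c/h}$.

There are at most $s$ bands $\{i\in T:i_j=a\}$. By Markov's inequality and a union bound, outside a subset of $\mathcal E$ of probability at most $8s^2e^{-c/h}$, every band satisfies
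$$\sum_{i:\,i_j=a}X(i)^2q(i)\le\frac1{4s}\sum_{i:\,i_j=a}X(i)^2.\tag{19}$$

Now let $J$ be arbitrary. The set $T\setminus J$ is a union of at most $s$ bands, each of energy at most $\|X-X_J\|^2$. Summing (19) over them gives
$$\sum_{i\in T\setminus J}X(i)^2q(i)\le\tfrac14\|X-X_J\|^2.$$
Substitution in (18) proves (11). $\square$

### F. PROOF OF THEOREM 4

When $m_j\le n_j$, let $O_j$ be an $m_j\times n_j$ matrix with orthonormal rows whose row space contains that of $\Phi_j$. For $X=x_1\otimes\cdots\otimes x_d$, the data are determined by the matrices and the vectors $O_jx_j$. A guarantee for every fixed $X$ also holds for a random $X$ independent of the scheme.

*Part (a).* Fix $j$ and drop the subscript. The case $m>n$ is immediate. By [14, Lemma 10.12], there are $N\ge(n/4k)^{k/2}$ subsets of $\{1,\dots,n\}$ of size $k$ whose pairwise intersections have size less than $k/2$. Their normalized indicator vectors are at mutual distance greater than $1$.

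Apply one uniformly random signed permutation to this family, and let $v$ be a uniformly chosen member. Put $x_j=v+w$ with $w\sim N(0,10^{-4}I/n)$, and let all other factors be the first basis vector.

With probability at least $0.49$, both (2) and $\|w\|\le0.1$ hold. The fiber of $\hat X$ corresponding to $x_j$ is then within
$$1.5(0.1+0.11)+0.1<\tfrac12$$
of $v$. Given the signed permutation, this identifies $v$.

Since $\mathbb E\|Ov\|^2=m/n$, the Gaussian entropy bound and Jensen's inequality show that the mutual information between $v$ and $Ox_j$, given the matrices and the permutation, is at most $\frac m2\log(1+10^4)\le5m$. Fano's inequality gives
$$0.49\log N\le5m+\log2\le6m.$$
For $n\ge16k$ we have $\log N\ge\frac k4\log(n/k)$, which proves (a).

*Part (b).* Choose a set $R$ of dimensions and put $h_R=\sum_{j\in R}1/m_j$. If $h\le1$, take all dimensions. Otherwise, choose $R$ with $1/2\le h_R\le1$, which is possible because each term is at most $1$.

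For $j\notin R$, let $x_j$ be the first basis vector. For $j\in R$, consider independent factors under two laws:
$$\mathbb P_0:\ x_j\sim N(0,I/n_j),\qquad\mathbb P_1:\ x_j\sim N(0,e^{-2a_j}I/n_j),\qquad a_j=\frac4{m_jh_R}.$$
Note that $\sum_{j\in R}a_j=4$. The Kullback–Leibler divergence of the law of the data under $\mathbb P_0$ from its law under $\mathbb P_1$ is at most
$$\sum_{j\in R}\frac{m_j}2(e^{2a_j}-1-2a_j)\le C\sum_{j\in R}m_ja_j^2\le\frac C{h_R}.\tag{20}$$
We compare the two probabilities of $\mathcal F=\{\hat E\ge1/4\}$.

Under $\mathbb P_0$, fix $l\in R$, and let $x_l^\perp$ be the component of $x_l$ in the kernel of $O_l$. Changing its sign preserves both the law and the data. It moves $X$ by a distance $2\xi$, where
$$\xi=\|x_l^\perp\|\prod_{j\ne l}\|x_j\|.$$
For at least one of the two signs, the reconstruction error is at least $\xi$.

The variable $\xi^2/(1-m_l/n_l)$ is a product of independent normalized chi-squared variables whose reciprocal degrees of freedom sum to at most $2c_0$. Lemma 1(a), applied to a rank-one tensor, gives $\mathbb P_0(\xi\ge1/2)\ge1/2$ for small $c_0$. The error is therefore at least $1/2$ with probability at least $1/4$. By (3), and with $p_0\le1/8$,
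$$\mathbb P_0(\mathcal F)\ge\tfrac14-p\ge\tfrac18.$$

Under $\mathbb P_1$, the same lemma gives $\|X\|\le e^{-7/2}$, except with probability $2e^{-c/(c_0h_R)}$. Conditions (2) and (3) imply $\hat E\le2.5\|X\|$. Hence
$$\mathbb P_1(\mathcal F)\le p+2e^{-c/(c_0h_R)}.\tag{21}$$

The data processing inequality and (20) give
$$\mathbb P_0(\mathcal F)\log\frac1{\mathbb P_1(\mathcal F)}\le\frac C{h_R}+\log2.$$
Since $h_R\le1$, it follows that $\mathbb P_1(\mathcal F)\ge e^{-C_2/h_R}$ for an absolute constant $C_2$ independent of $c_0$.

Choose $c_0$ so small that the last term of (21) is at most $\frac12e^{-C_2/h_R}$. Then $h_R\log(1/p)\le C_2+1$. For small $p_0$, this forces $h_R<1/2$. By the choice of $R$, we then have $h_R=h$, which proves (b). $\square$
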